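# Exact Error Propagation for Deep Conservative Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Conservative Policy Iteration (DCPI) rests on a scheme that mixes each greedy policy into the current one at a rate $\alpha$, then applies $m$ steps of approximate evaluation. Its original analysis stops at one-step inequalities and leaves the loss under errors as a conjecture. We prove a loss bound for every sequence of rates, and we determine the worst-case loss exactly for every constant rate. With evaluation errors of size $\varepsilon$, the asymptotic worst case is
$$\frac{2\gamma\varepsilon}{(1-\gamma)^2\,\bigl(1-(1-\alpha)\gamma^m\bigr)}$$
times a factor that lies in $[1-1/e,1]$ and tends to $1$ as $\gamma\to1$, uniformly in $\alpha$ and $m$. In particular, small rates with one-step evaluation amplify errors cubically in the horizon, whereas greedy updates amplify them quadratically.

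## 1 Introduction

We study how errors accumulate in approximate dynamic programming for discounted Markov Decision Processes (MDP). For greedy algorithms the answer is known. Approximate Modified Policy Iteration (AMPI) turns evaluation errors of size $\varepsilon$ into an asymptotic loss of at most $2\gamma\varepsilon H^2$, where $H=1/(1-\gamma)$ is the horizon (Scherrer et al. 2015). This is tight for every number $m$ of evaluation steps (Lesner and Scherrer 2013).

Conservative Policy Iteration (CPI), due to Kakade and Langford (2002), moves only part of the way towards the greedy policy. Vieillard, Pietquin, and Geist (2020) combined this update with partial evaluation to obtain DCPI. Their Theorem 1 gives one-step pointwise relations between three auxiliary quantities. They conjecture that the loss obeys a bound resembling that of AMPI, possibly with more amplification. In this paper, we prove a pointwise bound on the loss itself and show that, for constant rates, it is attained with equality. The amplification depends on both $\alpha$ and $m$, and it can exceed that of AMPI by a factor of order $H$.

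After fixing notations, we present the bounds (Sec. 3), draw their consequences for the parameters (Sec. 4), and compare them with earlier work (Sec. 5). The Appendix contains the formal statements and complete proofs.

## 2 Background and notations

An MDP has finite state and action spaces, a kernel $P$, rewards $|r(s,a)|\le R$, and a discount $\gamma\in(0,1)$. A stochastic policy $\pi$ has kernel $P_\pi$, Bellman operator $T_\pi v=r_\pi+\gamma P_\pi v$, and value $v_\pi$. We fix an optimal policy $\pi_*$, with value $v_*$, and write $\mathcal Gv$ for the policies that are greedy with respect to $v$.

Let $(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s')$ and $q_v=r+\gamma Pv$. For signed weights $\nu$ on actions, let $\langle q,\nu\rangle(s)=\sum_a\nu(a|s)q(s,a)$, so that $T_\pi v=\langle q_v,\pi\rangle$. Inequalities between vectors are pointwise, and $\|\cdot\|$ is the supremum norm.

## 3 Propagating errors

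### 3.1 The relaxed scheme

Given an integer $m\ge1$, rates $\alpha_k\in[0,1]$, and any $(v_0,\pi_0)$, the scheme analyzed by Vieillard, Pietquin, and Geist produces policies and values
$$
\begin{cases}
\pi_{k+1}=(1-\alpha_{k+1})\pi_k+\alpha_{k+1}\pi'_{k+1}+\epsilon'_{k+1},\qquad \pi'_{k+1}\in\mathcal Gv_k,\\
v_{k+1}=T_{\pi_{k+1}}^m v_k+\epsilon_{k+1}.
\end{cases}\tag{1}
$$
The loss is $l_k=v_*-v_{\pi_k}\ge0$. We set $\epsilon_0=v_0-v_{\pi_0}$, $q_k=q_{v_k}$ and $\eta_k=1-\alpha_k(1-\gamma)$.

**Measuring the policy error.** Let $V$ be an upper bound on $RH$ and on the norms $\|v_k\|$. We define
$$
\delta_{k+1}=|\langle q_k,\epsilon'_{k+1}\rangle|+4V\kappa_{k+1},\qquad
\kappa_{k+1}(s)=\sum_a\bigl[(1-\alpha_{k+1})\pi_k(a|s)-\pi_{k+1}(a|s)\bigr]_+ .\tag{2}
$$
The first term is the one used in the original analysis. The second vanishes whenever no action loses more than a fraction $\alpha_{k+1}$ of its mass. This holds if $\alpha_{k+1}=1$, or if the error comes from mixing in an approximately greedy policy. In all cases $\delta_k(s)\le3V\|\epsilon'_k(\cdot|s)\|_1$.

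### 3.2 Bounding the loss

Theorem 1 in the Appendix bounds $l_k$ pointwise. It holds along each run, so the rates may be adaptive. Here are three consequences.

**Arbitrary rates.** Let $Z_0=\|\epsilon_0\|$ and $Z_n=(1-\alpha_n)\gamma^mZ_{n-1}+\|\epsilon_n\|$. Then
$$
\|l_k\|\le\|l_0\|\prod_{j=1}^k\eta_j+H\sum_{n=0}^{k-1}\Bigl(\prod_{j=n+2}^k\eta_j\Bigr)\bigl(2\gamma\alpha_{n+1}Z_n+\|\delta_{n+1}\|\bigr).\tag{3}
$$

**No errors.** If $\epsilon_k=0$ and $\epsilon'_k=0$ for $k\ge1$, we obtain the rate announced for DCPI, with an explicit constant:
$$
\|l_k\|\le\bigl(\|l_0\|+2H\|\epsilon_0\|\bigr)\prod_{j=1}^k\eta_j.\tag{4}
$$

**Weighted norms.** For a constant rate $\alpha\in(0,1]$, write $\eta=1-\alpha(1-\gamma)$ and
$$\zeta=(1-\alpha)\gamma^m.$$
Given distributions $\rho$ and $\mu$, let $c(t)$ be the least constant such that $\rho P_{\sigma_1}\cdots P_{\sigma_t}\le c(t)\mu$ for all policies $\sigma_1,\dots,\sigma_t$. Let $p\ge1$, and suppose that $\|\epsilon_n\|_{p,\mu}\le\varepsilon$ and $\|\delta_{n+1}\|_{p,\mu}\le\delta$ for all $n\ge0$. Then
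$$
\|l_k\|_{p,\rho}\le\eta^k\|l_0\|+\sum_{t\ge0}(t+1)\gamma^t\Bigl(\frac\delta\alpha\,c(t)^{1/p}+2\gamma\varepsilon\sum_{j\ge0}\zeta^jc(t+1+jm)^{1/p}\Bigr).\tag{5}
$$
This is a bound of the conjectured form.

### 3.3 Reaching the bound

Keep the rate constant, and call a run *admissible* if $\|\epsilon_k\|\le\varepsilon$ and $\|\delta_k\|\le\delta$ for all $k\ge1$. Our main result, Theorems 2 and 3 in the Appendix, is
$$
\boxed{\ \sup\ \limsup_{k\to\infty}\|l_k\|=\Psi\cdot\Bigl(\frac{2\gamma\varepsilon}{1-(1-\alpha)\gamma^m}+\frac\delta\alpha\Bigr),\qquad H^2-H\ln H\le\Psi\le H^2.\ }\tag{6}
$$
The supremum is over finite MDPs and admissible runs. The constant $\Psi$ is an explicit series that depends only on $(\gamma,\alpha,m)$, and it equals $H^2$ when $\alpha=1$.

The lower bound uses deterministic MDPs and holds for every initialization and tie-breaking rule. When $\delta=0$, it uses exact mixtures. Theorem 2 also gives the exact worst case at each finite iteration, starting from an optimal policy.

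## 4 Choosing the rate and the evaluation depth

Since $\max(\alpha,1-\gamma^m)\le1-\zeta\le\alpha+1-\gamma^m$, Eq. (6) shows that evaluation errors cost
$$\gamma\varepsilon H^2\min\Bigl(\frac1\alpha,\frac1{1-\gamma^m}\Bigr),$$
up to universal constants.

**One evaluation step.** DCPI uses $m=1$, so its worst case is of order $\gamma\varepsilon H^3$ whenever $\alpha\le1/H$. For $\gamma=0.99$ and $\alpha=0.01$, it is between 47 and 51 times that of approximate value iteration. The lower bound also applies to the state-action form of the scheme, which the functions $q_k$ follow with errors $\gamma P\epsilon_k$.

**Many evaluation steps.** If $m\ge H$, then $1/(1-\zeta)\le e/(e-1)$ for every rate. Deeper evaluation therefore removes the extra factor of $H$, although it has no effect on the worst case of AMPI.

**The best possible gain.** No pair $(\alpha,m)$ brings the worst case below $1-(\ln H)/H\ge1-1/e$ times that of AMPI.

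## 5 Related work and discussion

For $\alpha=1$, Eq. (6) recovers the AMPI bound and its tightness. Our hard MDP builds on the chains of Bertsekas and Tsitsiklis (1996, Example 6.4), Scherrer and Lesner (2012), and Lesner and Scherrer (2013). From them we take a free move to the left, a costly action tied with it, and an error pattern that travels along the chain. The passage to weighted norms follows Munos (2007). Reading a mixture as a coin flip goes back to Kakade and Langford, and the backward exploration in Theorem 3 is in the spirit of duality for particle systems (Liggett 1985).

For $\alpha<1$, Bhandari and Russo (2021) obtain the rate $\eta$ with exact evaluation, and Scherrer (2014) allows errors in a greedy step taken with respect to the true value. Hamza and Chen (2026) prove a drift inequality for a mixture actor that resembles Eq. (3), with the whole critic error in place of $Z_n$. Partial evaluation has also been studied with mirror descent in place of mixtures (Vieillard et al. 2020; Liu, Li, and Wei 2025).

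The closest error propagation result is that of Kozuno et al. (2021), for Peng's Q($\lambda$) with a mixture behavior policy and $\alpha\ge1-\lambda$. Its asymptotic bound is $2\varepsilon H^2/\alpha$. Taking norms term by term in the original DCPI inequalities gives the same order. Such bounds diverge as $\alpha\to0$, while the evaluation term in Eq. (6) stays bounded. We know of no earlier matching lower bound for scheme (1) with $\alpha<1$.

Our lower bound uses adversarial errors, and a number of actions that grows as the supremum is approached. Its rewards scale with the errors, so for a fixed $R$ it describes small errors. We do not claim tightness for varying rates or for weighted norms.

## 6 Conclusion

We completed the error propagation analysis of the scheme behind DCPI and found its exact worst case for constant rates. The stability observed for DCPI in practice cannot be explained by a better worst-case response to bounded errors. Whether mixtures help under random errors, and what the worst case is with a fixed number of actions, are not settled here.

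## Appendix A. A pointwise bound

We compare the values computed at two different times. Each greedy policy mixed in between those times splits the comparison into two shorter ones. The following random process records these splits. It does not depend on the MDP.

**The cutting process.** Fix $k\ge1$ and let $\Gamma=\{0,m,\dots,(k-1)m\}$. In each round $t=1,2,\dots$, each point $nm\in\Gamma$ is *marked* with probability $\alpha_{n+1}$. All marks are independent.

A *piece* is an interval $[x,y]$ with $x<y$ in $\mathbb Z\cup\{\pm\infty\}$, where $\pm\infty-1=\pm\infty$. In a round, every piece $[x,y]$ is replaced by
$$[x-1,J]\quad\text{and}\quad[J,y-1].$$
Here $J$ is the largest marked point of $[x,y-1]$, or $J=x-1$ if there is none. Intervals reduced to a point are discarded.

A point $z\in\Gamma\cap[x,y-1]$ is *exposed* in this round if $(z,y-1]$ has no mark. It is *selected* if it is exposed and marked. Let $\mathcal P_t$ be the set of pieces after $t$ rounds. Their right endpoints are called *cuts* and form the set $C_t$.

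Equivalently, $z$ is exposed in round $t$ if $(z,\bar z]$ has no mark, where $\bar z$ is the least element of $C_{t-1}-1$ with $\bar z\ge z$, and
$$C_t=(C_{t-1}-1)\cup\{\text{points selected in round }t\}.$$
Two properties follow by induction on $t$.

- **Locality.** Start from $[x,y]$ and let $x-t<z\le y-t$. Whether $z$ is exposed, selected or a cut in round $t$ depends only on $y$ and on the marks at points $\ge z$.
- **Monotonicity.** With the same marks, adding an initial cut inside the interval can only add cuts and selected points.

Starting from $[-\infty,+\infty]$, let $w_k(n,t)$ be the probability that $nm$ is exposed in round $t+1$.

We also use $Mf(s)=\max_a(Pf)(s,a)$. This operator is monotone, subadditive and positively homogeneous, and $\|Mf\|\le\|f\|$. Put $\Omega_tf=M^tf+M^t(-f)$, so that $0\le\Omega_tf\le2M^t|f|$. Finally, let
$$\beta_{i,n}=\prod_{j=i+1}^n(1-\alpha_j),\qquad h_0=l_0,\qquad h_{n+1}=\bigl((1-\alpha_{n+1})I+\alpha_{n+1}\gamma P_{\pi_*}\bigr)h_n.$$

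**Theorem 1.** *Every run of scheme (1) satisfies*
$$
l_k\le h_k+\sum_{n=0}^{k-1}\sum_{t\ge0}\gamma^tw_k(n,t)\Bigl(M^t\delta_{n+1}+\gamma\alpha_{n+1}\sum_{i=0}^n\beta_{i,n}\gamma^{m(n-i)}\,\Omega_{t+1+m(n-i)}\epsilon_i\Bigr).
$$
*Moreover, $w_k(n,t)\le\mathbb P(S_n\le t)$, where $S_n$ is a sum of independent Bernoulli variables with parameters $\alpha_{n+2},\dots,\alpha_k$.*

*Proof.* **Unrolling the evaluation.** For $y\in\mathbb Z\cup\{\pm\infty\}$, let $j(y)$ be the number of points of $\Gamma$ strictly below $y$, and let $\sigma_y=\pi_{j(y)}$. Let $e_{nm}=\epsilon_n$ on $\Gamma$ and $e_y=0$ elsewhere. Set $u_y=v_{\pi_0}$ for $y<0$ and $u_{+\infty}=v_{\pi_k}$, and define the remaining values by
$$u_y=T_{\sigma_y}u_{y-1}+e_y.\tag{7}$$
Then Eq. (7) holds for every $y$, including $\pm\infty$. We have $u_{nm}=v_n$ on $\Gamma$, and $\|u_y\|\le V$ for every $y$.

**One greedy step.** Let
$$\nu_n=\pi_{n+1}-(1-\alpha_{n+1})\pi_n=\alpha_{n+1}\pi'_{n+1}+\epsilon'_{n+1}.$$
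For any policy $\sigma$ and any vector $u$,
$$
\begin{aligned}
\alpha_{n+1}T_\sigma u-\langle q_{u_{y-1}},\nu_n\rangle
={}&\gamma\alpha_{n+1}P_\sigma(u-v_n)+\bigl[\alpha_{n+1}T_\sigma v_n-\langle q_n,\nu_n\rangle\bigr]\\
&+\gamma\langle P(v_n-u_{y-1}),\nu_n\rangle .
\end{aligned}
$$
By greediness, the bracket is at most $|\langle q_n,\epsilon'_{n+1}\rangle|$. The positive and negative parts of $\nu_n$ have masses $\alpha_{n+1}+\kappa_{n+1}$ and $\kappa_{n+1}$. The last inner product is therefore at most $\alpha_{n+1}M(v_n-u_{y-1})+4V\kappa_{n+1}$. This gives
$$
\alpha_{n+1}T_\sigma u-\langle q_{u_{y-1}},\nu_n\rangle\le\delta_{n+1}+\gamma\alpha_{n+1}\bigl(M(u-v_n)+M(v_n-u_{y-1})\bigr).\tag{8}
$$

**Splitting a piece.** Define
$$f_{x,y}=u_x-u_y\quad(x\text{ finite}),\qquad f_{-\infty,y}=\max\bigl(v_{\pi_0},\,v_*-h_{j(y)}\bigr)-u_y.$$
In both cases $u_x-u_y\le f_{x,y}$. For a piece $[x,y]$, let $N=\{n:nm\in\Gamma\cap[x,y-1]\}$ and
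$$W=\prod_{j\in N}(1-\alpha_{j+1}),\qquad W_n=\prod_{j\in N,\ j>n}(1-\alpha_{j+1}).$$
Thus $W_n$ is the probability that $nm$ is exposed, and $W$ is the probability that no point is selected. Also,
$$\sigma_y=W\sigma_x+\sum_{n\in N}W_n\nu_n,\qquad W+\sum_{n\in N}W_n\alpha_{n+1}=1.$$
We claim that
$$
\begin{aligned}
f_{x,y}\le{}&e_x-e_y+\sum_{n\in N}W_n\delta_{n+1}+\gamma W\,Mf_{x-1,y-1}\\
&+\gamma\sum_{n\in N}W_n\alpha_{n+1}\bigl(Mf_{x-1,nm}+Mf_{nm,y-1}\bigr).
\end{aligned}\tag{9}
$$
Indeed, Eq. (7) gives
$$
u_x-u_y=e_x-e_y+\gamma WP_{\sigma_x}(u_{x-1}-u_{y-1})+\sum_{n\in N}W_n\bigl(\alpha_{n+1}T_{\sigma_x}u_{x-1}-\langle q_{u_{y-1}},\nu_n\rangle\bigr),
$$
and Eq. (8) bounds this by the right side of Eq. (9).

When $x=-\infty$, we must also treat the second term of the maximum. Using $h_{j(y)}=Wl_0+\gamma\sum_{n\in N}W_n\alpha_{n+1}P_{\pi_*}h_n$, we get
$$
\begin{aligned}
v_*-h_{j(y)}-u_y={}&-e_y+\gamma WP_{\pi_0}(v_{\pi_0}-u_{y-1})\\
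&+\sum_{n\in N}W_n\bigl(\alpha_{n+1}T_{\pi_*}(v_*-h_n)-\langle q_{u_{y-1}},\nu_n\rangle\bigr).
\end{aligned}
$$
Apply Eq. (8) with $u=v_*-h_n$, for which $u-v_n\le f_{-\infty,nm}$. This proves Eq. (9).

**Iterating.** Start from $[-\infty,+\infty]$ and let $X_t=\mathbb E\sum_{[x,y]\in\mathcal P_t}M^tf_{x,y}$. Apply $M^t$ to Eq. (9) and sum over the pieces. Each finite cut is a left endpoint once and a right endpoint once, so
$$
X_t\le\sum_{i=0}^{k-1}\mathbb P(im\in C_t)\,\Omega_t\epsilon_i+\sum_{n=0}^{k-1}w_k(n,t)M^t\delta_{n+1}+\gamma X_{t+1}.\tag{10}
$$
We have $l_k-h_k\le X_0$. Moreover $\gamma^tX_t\to0$, because $|\mathcal P_t|\le1+kt$ and the $f_{x,y}$ are uniformly bounded.

To compute $\mathbb P(im\in C_\tau)$, follow the point that moves one unit left per round and reaches $im$ in round $\tau$. Once it is a cut, it stays a cut and is selected whenever it is marked. It thus belongs to $C_\tau$ exactly when it has been marked and was selected at its last mark. If that mark occurred at $nm$ in round $t+1$, the point then passed $(n-1)m,\dots,im$ unmarked. By independence,
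$$
\mathbb P(im\in C_\tau)=\sum_{\substack{i\le n<k,\ t\ge0\\ t+1+m(n-i)=\tau}}w_k(n,t)\,\alpha_{n+1}\,\beta_{i,n}.\tag{11}
$$
Iterating Eq. (10) and substituting Eq. (11) proves the bound on $l_k$.

**Bounding the weights.** Let $\Phi_0=k$. Let $\Phi_{t+1}$ be the largest $n<\Phi_t$ such that $nm$ is marked in round $t+1$, or $-1$ if there is none. For $t\ge1$, as long as $\Phi_t\ge0$, the leftmost piece of $\mathcal P_t$ is $[-\infty,m\Phi_t]$. Hence $nm$ is not exposed in round $t+1$ if $\Phi_{t+1}>n$.

The search for $\Phi_1,\Phi_2,\dots$ inspects the indices $k-1,k-2,\dots$ once each, with a fresh mark every time. The event $\Phi_{t+1}\le n$ says that at most $t$ of the inspections above $n$ succeed. Its probability is $\mathbb P(S_n\le t)$. ∎

**Corollary 1.** *Eqs. (3), (4) and (5) hold.*

*Proof.* Eq. (3) follows from $\|h_k\|\le\|l_0\|\prod_{j\le k}\eta_j$ and
$$\sum_{t\ge0}\gamma^t\mathbb P(S_n\le t)=H\,\mathbb E\gamma^{S_n}=H\prod_{j=n+2}^k\eta_j.$$
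For Eq. (4), use $Z_n=\beta_{0,n}\gamma^{mn}\|\epsilon_0\|$, together with $\gamma^{mn+1}\le\prod_{j\le n+1}\eta_j$ and $\sum_n\alpha_{n+1}\beta_{0,n}\le1$.

For a constant rate, the mean waiting time for $t+1$ successes gives
$$\sum_nw_k(n,t)\le\sum_{b\ge0}\mathbb P\bigl(\mathrm{Bin}(b,\alpha)\le t\bigr)=\frac{t+1}\alpha.\tag{12}$$
The vector $M^t|f|$ is a product of $t$ policy kernels applied to $|f|$. Jensen's inequality therefore gives $\|M^t|f|\|_{p,\rho}\le c(t)^{1/p}\|f\|_{p,\mu}$. Minkowski's inequality and Eq. (12) yield Eq. (5). ∎

## Appendix B. The exact worst case

From now on the rate is a constant $\alpha\in(0,1]$. By locality and translation, $w_k(n,t)$ depends only on $b=k-1-n$ and $t$. We write it $w(b,t)$ and define
$$
\Psi=\alpha\sum_{b,t\ge0}\gamma^tw(b,t),\qquad
\Lambda_k=\sum_{b=0}^{k-1}\sum_{t\ge0}\gamma^tw(b,t)\Bigl(\delta+2\gamma\alpha\varepsilon\,\frac{1-\zeta^{k-b}}{1-\zeta}\Bigr).
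$$
By monotone convergence, $\Lambda_k$ increases to $\Lambda=\Psi\cdot\bigl(2\gamma\varepsilon/(1-\zeta)+\delta/\alpha\bigr)$.

**Theorem 2.** *Let $\varepsilon,\delta\ge0$.*

1. *Over all finite MDPs and admissible runs with $\pi_0$ optimal and $\|\epsilon_0\|\le\varepsilon$, the maximum of $\|l_k\|$ is $\Lambda_k$.*
2. *Every admissible run has $\limsup_k\|l_k\|\le\Lambda$. For each $\Lambda'<\Lambda$, there is a finite deterministic MDP on which, for every initialization and tie-breaking rule, some admissible run has $\limsup_k\|l_k\|\ge\Lambda'$.*

*If $\delta=0$, the runs giving the lower bounds have $\epsilon'_k=0$.*

*Proof.* The upper bounds follow from Theorem 1. For the second one, the contributions of $l_0$ and $\epsilon_0$ vanish as in Eq. (4). For the lower bounds we may assume $\varepsilon+\delta>0$. Fix $k$, and write $\bar\delta=\delta/\alpha$ and $\chi_y=\mathbf 1_{y\in\Gamma}$.

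**The cost of a piece.** Start the cutting process from $[x,y]$, and let $Y_t$ be the number of points selected in round $t$. Define
$$F(x,y)=\mathbb E\sum_{t\ge0}\gamma^t\bigl(2\varepsilon|C_t\cap\Gamma|+\bar\delta\,Y_{t+1}\bigr),$$
and set $F(x,y)=0$ if $y\le x$. Eq. (11) gives $F(-\infty,+\infty)=\Lambda_k$. By locality, $F(x,y)$ is the same for all $x\le-1$. For finite $x<y$, conditioning on the first round gives
$$F(x,y)=2\varepsilon\chi_y+\mathbb E\bigl[\bar\delta\,\mathbf 1_{J\ge x}+\gamma F(x-1,J)+\gamma F(J,y-1)\bigr].\tag{13}$$

For $x<g<g'$ with $g,g'\in\Gamma$, we also have
$$F(x,g)+2\varepsilon\gamma^{g'}\ \le\ F(x,g')\ \le\ F(x,g)+F(g,g')-2\varepsilon.\tag{14}$$
The right inequality is monotonicity. Starting from the two pieces $[x,g]$ and $[g,g']$ keeps all cuts and selected points, and adds the cut $g$ at $t=0$.

For the left inequality, couple the processes started from $[x,g]$ and $[x,g']$ so that $z\in[0,g]$ is marked in the first exactly when $z+g'-g$ is marked in the second. This is possible because the rate is constant. By locality, each cut or selected point $z\ge0$ of the first gives one at $z+g'-g$ in the second. The second also has the cut $0$ at $t=g'$, which is not of this form.

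**The MDP.** The states are $-1,0,\dots,(k-1)m$. There is an action $\leftarrow$, and one action for each $g\in\Gamma$. In state $s$:

- action $\leftarrow$ leads to $\max(s-1,-1)$, with reward $0$;
- action $g\ge s$ leads to state $g$, with reward $-\bar\delta-\gamma F(s-1,g)$;
- action $g<s$ moves like $\leftarrow$, with reward $-(\varepsilon+\delta)$.

All rewards other than those of $\leftarrow$ are negative. So $v_*=0$, and the unique optimal policy always plays $\leftarrow$. We take it as $\pi_0$.

**The run.** For $0\le n<k$, let $\hat\pi_{n+1}$ play action $nm$ in the states $s\le nm$, and $\leftarrow$ elsewhere. Set
$$
\pi_{n+1}=(1-\alpha)\pi_n+\alpha\hat\pi_{n+1},\qquad
\epsilon_n(s)=\begin{cases}\varepsilon&\text{if }s\ge nm,\\-\varepsilon&\text{if }s<nm,\end{cases}
$$
with $v_0=\epsilon_0$. Let $A_y=\varepsilon\sum_{t\ge0}\gamma^t\chi_{y-t}$. We show by induction on $y\in\mathbb Z$ that the values in Eq. (7) are
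$$u_y(s)=A_y-F(s,y).\tag{15}$$
Both sides vanish for $y<0$. If $0\le y\le s$, then $\sigma_y$ plays $\leftarrow$ in $s$, and $u_y(s)=\gamma A_{y-1}+\varepsilon\chi_y=A_y$.

If $y>s$, let $J$ be the splitting point of the piece $[s,y]$. In state $s$, the policy $\sigma_y$ plays $g\in\Gamma\cap[s,y-1]$ with probability $\mathbb P(J=g)$, and $\leftarrow$ with probability $\mathbb P(J=s-1)$. Using $F(-2,\cdot)=F(-1,\cdot)$ when $s=-1$, we obtain
$$u_y(s)=-\varepsilon\chi_y+\gamma A_{y-1}-\mathbb E\bigl[\bar\delta\,\mathbf 1_{J\ge s}+\gamma F(s-1,J)+\gamma F(J,y-1)\bigr].$$
By Eq. (13), this equals $A_y-F(s,y)$.

With $y=+\infty$, Eq. (13) says that $-F(\cdot,+\infty)$ is the fixed point of $T_{\pi_k}$. Therefore $l_k(-1)=F(-1,+\infty)=\Lambda_k$.

**Admissibility.** Let $y=nm$. For $g\ge s$, Eq. (15) gives
$$q_n(s,\leftarrow)-q_n(s,g)=\bar\delta+\gamma\bigl[F(s-1,g)+F(g,y)-F(s-1,y)\bigr].\tag{16}$$
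The bracket vanishes if $g=y$. Otherwise it is nonnegative, and positive when $\varepsilon>0$:

- if $g<y$, use the right side of Eq. (14);
- if $s\le y<g$, use its left side;
- if $y<s$, the bracket is $F(s-1,g)\ge2\varepsilon$.

Hence $\leftarrow$ is greedy, and $\hat\pi_{n+1}$ is within $\bar\delta$ of greedy. For any greedy $\pi'_{n+1}$, the error $\epsilon'_{n+1}=\alpha(\hat\pi_{n+1}-\pi'_{n+1})$ has $\kappa_{n+1}=0$ and $\delta_{n+1}\le\delta$. If $\delta=0$, we take $\pi'_{n+1}=\hat\pi_{n+1}$. This proves the first statement.

**Removing ties.** Choose $k$ with $\Lambda_k>\Lambda'$. For a small $\theta>0$, add $\theta H^n$ to the reward of action $nm$ in the states $s\le nm$. Keep the same policies and evaluation errors.

The policies $\pi_1,\dots,\pi_n$ collect bonuses of at most $\theta H^{n-1}$ per step, so $v_n$ increases by an amount in $[0,\theta H^n]$. For $s\le nm$, the difference $q_n(s,nm)-q_n(s,\leftarrow)$ thus increases by at least $(1-\gamma)\theta H^n$. For small $\theta$, the action $a$ played by $\hat\pi_{n+1}$ then satisfies
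$$q_n(s,a)>q_n(s,a')-\bar\delta\qquad\text{for all }s,\ a'\ne a,\ n<k,\tag{17}$$
since all the other comparisons were already strict. Also, for small $\theta$, the modified rewards remain negative and $\|l_k\|>\Lambda'$.

By continuity, Eq. (17) and $\|l_k\|>\Lambda'$ persist when the starting value (before its error is added) and the starting policy lie in a neighborhood of $(0,\pi_*)$. When $\delta=0$, Eq. (17) makes $\hat\pi_{n+1}$ the only greedy policy.

**Repeating.** From any initialization, run the scheme without errors. Eq. (4) gives $l_n\to0$. Since $l_n\ge-r_{\pi_n}\ge0$, we get $\pi_n\to\pi_*$. Then $v_n\to0$, because $\|v_{n+1}\|\le\gamma^m\|v_n\|+m\|r_{\pi_{n+1}}\|$.

Once the run enters the neighborhood above, apply the $k$ prescribed errors and policies, so that the loss exceeds $\Lambda'$. Alternating these two phases forever proves the second statement. ∎

## Appendix C. Estimating the constant

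**Theorem 3.** *For all $\gamma\in(0,1)$, $\alpha\in(0,1]$ and $m\ge1$, we have $H^2-H\ln H\le\Psi\le H^2$. If $\alpha=1$, then $\Psi=H^2$.*

*Proof.* It suffices to show that, for every $t\ge0$,
$$t+1-\sum_{i=1}^t\frac1i\ \le\ \alpha\sum_{b\ge0}w(b,t)\ \le\ t+1,\tag{18}$$
and to sum against $\gamma^t$. The upper bound is Eq. (12).

For the lower bound, mark all nonnegative multiples of $m$ independently with probability $\alpha$ in every round. Let *process $b$* be the cutting process started from $[-\infty,+\infty]$ that sees only the marks in $[0,bm]$. Then $w(b,t)$ is the probability that $0$ is exposed in round $t+1$ of process $b$.

**Exploring backwards.** Step $j\ge0$ reads the marks of round $t+1-j$, or fresh independent marks if $j>t$. It has a window $[j,y_j)$, with $y_0=1$. The step is *busy* if $j=0$ or if its window contains a mark, and *idle* otherwise.

- At an idle step, set $y_{j+1}=y_j+1$.
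- At a busy step, let $z_j$ be the first marked point $\ge y_j$, and set $y_{j+1}=z_j+1$.

At a busy step, let $g_j$ be the largest multiple of $m$ strictly below $y_j$, and define the block $B_j=\{b:g_j\le bm<z_j\}$. The blocks are disjoint, since $g_{j'}\ge z_j$ at every later busy step $j'$.

Each block size depends on marks outside the window, which have not been read before. The successive sizes $K_1,K_2,\dots$ are therefore geometric on $\{1,2,\dots\}$ with mean $1/\alpha$. Each is independent of the earlier steps and of its own step being busy.

**Blocks give exposure.** We claim that if $b\in B_j$ for a busy step $j\le t$, then $0$ is exposed in round $t+1$ of process $b$. For $j=0$, this process sees no mark to the right of $0$ in that round, and the claim holds.

Let $j\ge1$. Since $g_j\le bm$, process $b$ sees all the marks in the windows up to step $j$, and all the points $z_i$ with $i<j$. Suppose that $0$ is not exposed. We show by induction that
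$$[i,y_i)\cap C_{t+1-i}=\emptyset\qquad\text{for }1\le i\le j.\tag{19}$$
For $i=1$, a point of $C_t-1$ in $[0,z_0)$ would expose $0$.

If Eq. (19) holds for some $i<j$, then $C_{t-i}-1\subseteq C_{t+1-i}$ misses $[i,y_i)$. If step $i$ is busy, $C_{t-i}-1$ also misses $[y_i,z_i)$. Otherwise the last mark of the window would be selected and would belong to $C_{t+1-i}$. So Eq. (19) holds for $i+1$, whether step $i$ is idle or busy.

At step $j$, the window contains a mark, and process $b$ sees no mark at or beyond $y_j$. The last mark of the window is then selected, which contradicts Eq. (19). This proves the claim. It follows that
$$\alpha\sum_{b\ge0}w(b,t)\ \ge\ t+1-\mathbb E\bigl[\text{number of idle steps among }1,\dots,t\bigr].$$

**Idle steps are rare.** After step $0$, the window has length $mK_1$. An idle step preserves the length. A later busy step with block size $K$ adds $z_j-y_j\ge m(K-1)$ to it. After the $n$-th busy step, every window thus contains at least $N_n=1+\sum_{\ell=1}^n(K_\ell-1)$ multiples of $m$.

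If $\alpha=1$, no step is idle and $\Psi=H^2$. Otherwise, put $a=1-\alpha$. The probability that the $n$-th busy step is followed by at least $i$ consecutive idle steps is at most
$$\mathbb E\,a^{iN_n}=a^i\Bigl(\frac{1-a}{1-a^{i+1}}\Bigr)^n.$$
The expected number of idle steps among $1,\dots,t$ is therefore at most
$$
\sum_{i=1}^t\sum_{n\ge1}a^i\Bigl(\frac{1-a}{1-a^{i+1}}\Bigr)^n=\sum_{i=1}^t\frac{a^{i-1}}{1+a+\dots+a^{i-1}}\le\sum_{i=1}^t\frac1i.
$$
This proves Eq. (18). ∎
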